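# Negative dependence in order sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

An order sample consists of the $n$ units with the smallest values of $\xi_i-\theta_i$, where the $\theta_i$ are parameters and the $\xi_i$ are iid with a continuous distribution function $F$. Logistic $F$ gives Pareto sampling, which is known to be strongly Rayleigh. We prove a converse: if, for all sizes and parameters, the inclusion indicators are pairwise negatively correlated conditionally on any set of other indicators, then $F$ is logistic. Without conditioning there is a sharp threshold. Let $\rho$ be the ratio of the largest to the smallest slope of $\log(F/(1-F))$. If $\rho<2$, every order sample with $\sum_i\pi_i(1-\pi_i)$ large enough is negatively correlated, where the $\pi_i$ are the inclusion probabilities. If $\rho>2$, this is false. We also prove negative correlation for all sizes and parameters when $F$ has a density $f$ with $F(1-F)\le f\le\min(F,1-F)$. This covers Laplace noise, for which $\rho=2$.

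*AMS Subject classification:* 62D05, 60E15, 62E10

*Key words and phrases:* Laplace mechanism, logistic distribution, order sampling, Pareto sampling, Rayleigh property

*Short title:* Negative dependence in order sampling

## 1 Introduction

Suppose that we want to draw $n$ out of $N$ units, favouring some units over others. A quick way is to give unit $i$ a parameter $\theta_i\in\mathbb R$, generate iid variables $\xi_1,\dots,\xi_N$ with a continuous distribution function $F$, and keep the $n$ units for which
$$W_i=\xi_i-\theta_i$$
is smallest. This is the *order sampling* of Rosén (1997a, 1997b), written on a logarithmic scale. We call $F$ the *shape*. Different shapes give Pareto sampling, successive sampling, sequential Poisson sampling and the noisy selection rules used in differential privacy.

Let $X_i$ be the indicator that unit $i$ is chosen, and let $\pi_i=\mathbb EX_i$. Since the units compete for a fixed number of places, one expects the $X_i$ to be negatively dependent. This matters in practice. For instance, negative correlations guarantee that the Sen–Yates–Grundy variance estimator is nonnegative. Brändén & Jonasson (2012) confirmed the expectation for Pareto sampling in a very strong form. On the other hand, Alexander (1989) had found positive correlations in successive sampling.

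It is then natural to ask which shapes give negative dependence, and whether Pareto sampling is one good design among many or an isolated one. We show that the answer depends on whether conditioning is allowed. Pareto sampling is the only order sampling scheme whose correlations are always negative under conditioning. Unconditional negative correlation holds for an infinite-dimensional family of shapes. In large samples it is decided, apart from one boundary value, by a single number attached to $F$.

## 2 Negative dependence and log-odds

A family $X=(X_1,\dots,X_N)$ of 0-1 variables is *negatively correlated* (NC) if $\operatorname{Cov}(X_i,X_j)\le0$ for $i\ne j$. It is *negatively associated* (NA) if increasing functions of disjoint sets of coordinates have nonpositive covariance. It is CNC, respectively CNA, if it is NC, respectively NA, conditionally on each event $\{X_I=x\}$ of positive probability, where $I\subseteq[N]$ may be empty. It is *Rayleigh* if it is NC after its probability function is reweighted by $\prod_i z_i^{x_i}$, for all positive $z_i$. It is *strongly Rayleigh* if $\mathbb E\prod_i z_i^{X_i}\neq0$ whenever all $z_i$ have positive imaginary part.

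Borcea *et al.* (2009) proved that strongly Rayleigh families are Rayleigh and CNA. Each of these two properties implies CNC; for the first, let weights tend to $0$ or $\infty$.

Write $\bar F=1-F$, $\operatorname{logit}x=\log(x/(1-x))$ and
$$L=\operatorname{logit}F.$$
The shape is *logistic* if $L$ is affine. Changing the location or scale of $F$ does not change the family of designs, so all logistic shapes give Pareto sampling. The following is part of Theorem 3 of Brändén & Jonasson (2012).

**Proposition 1** *Every order sample with logistic shape is strongly Rayleigh.*

Their statement covers shapes with separable odds. In our notation this means that $L(s+t)$ is a function of $s$ plus a function of $t$, so that $L$ is again affine. Further designs were shown to be CNA by Chauvet & Gerber (2020). For order sampling with other shapes there are limit theorems (Rosén, 1997a) and algorithms for joint inclusion probabilities (Ng & Donadio, 2006). For successive sampling there are concentration inequalities that avoid negative association (Ben-Hamou *et al.*, 2018). We know of no earlier converse to Proposition 1, and of no other shape for which NC has been proved for all sizes and parameters.

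Our first result is such a converse. It assumes no smoothness or tail condition. In spirit it resembles Yellott's (1977) characterization of Gumbel noise by Luce's choice axiom, although the hypothesis here is an inequality.

**Theorem 1** *For a continuous distribution function $F$, the following are equivalent.*

1. *$F$ is logistic.*
2. *Every order sample with shape $F$ is strongly Rayleigh.*
3. *Every order sample with shape $F$ is Rayleigh.*
4. *Every order sample with shape $F$ is CNA.*
5. *Every order sample with shape $F$ is CNC.*

For unconditional correlations we need to measure how far $F$ is from being logistic.

**Definition 1** *If $0<F<1$ on $\mathbb R$ and $L$ is bi-Lipschitz, let $\rho(F)=\operatorname{ess\,sup}L'/\operatorname{ess\,inf}L'$. Otherwise let $\rho(F)=\infty$.*

As in Hájek (1964), the size of a design is measured by $d=\sum_i\pi_i(1-\pi_i)$.

**Theorem 2** *Let $F$ be continuous.*

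*(a) If $\rho(F)<2$, there is a $d_0$, depending only on $\rho(F)$, such that every order sample with shape $F$ and $d\ge d_0$ is NC.*

*(b) If $\rho(F)>2$, there are order samples with shape $F$ and arbitrarily large $d$ that are not NC. Two distinct parameter values suffice.*

The constant 2 can be guessed from Rosén's (1997a) asymptotic variance formula for linear statistics. Reading off its coefficients suggests that $\operatorname{Cov}(X_1,X_2)$ has the sign of $(h_1/h-1)(h_2/h-1)-1$. Here $h_i$ is the slope of the log-odds of $W_i$ at the typical selection threshold, and $h$ is a weighted mean of all these slopes. That formula does not control individual covariances, and we will not use it.

The third result holds for all sample sizes and lets the units have different shapes.

**Theorem 3** *Let $W_1,\dots,W_N$ be independent, with distribution functions $F_i$ and densities $f_i$. Suppose that for some $c>0$ and all $i$,*
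$$cF_i\bar F_i\le f_i\le c\min(F_i,\bar F_i)\quad\text{a.e.}\tag{1}$$
*Then, for every $n$, the sample consisting of the $n$ units with the smallest $W_i$ is NC.*

Equality on the left of (1) gives the logistic distribution, and equality on the right gives the Laplace distribution.

Theorems 2 and 3 are proved in Section 3. Theorem 1, which uses Theorem 2(b), is proved in Section 4. The words increasing and decreasing are meant in the weak sense.

## 3 Correlations and order statistics

Let $W_1,\dots,W_N$ be independent with continuous distribution functions $F_i$, and consider units 1 and 2. Their covariance is trivially nonpositive if $n\le1$ or $n\ge N-1$. We therefore put $m=N-2$ and $k=n-1$, and assume that $1\le k\le m-1$.

Let $A<B$ be the $k$th and $(k+1)$th smallest of $W_3,\dots,W_N$, and let $p(t)=\mathbb P(A\le t<B)$. For $\{i,j\}=\{1,2\}$ put
$$a_i=\mathbb EF_i(A),\qquad u_i=\int p\,dF_i,\qquad v_i=\int\bar F_j\,p\,dF_i .$$
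Unit $i$ is chosen if and only if $W_i<A$, or $A<W_i<\min(B,W_j)$. Hence $\pi_i=a_i+v_i$. Both units are chosen if and only if $W_1,W_2<A$. It follows that
$$\operatorname{Cov}(X_1,X_2)=\operatorname{Cov}(F_1(A),F_2(A))-a_1v_2-a_2v_1-v_1v_2.\tag{2}$$
The first term is nonnegative and comes from the random threshold that the two units share. The other terms come from their direct competition.

To bound the first term, we show that tilting the law of $A$ at exponential rate at most one moves it no further than to the law of $B$.

**Proposition 2** *Suppose that for $j\ge3$ we have $0<F_j<1$, and that $L_j(t)-t$ is increasing, where $L_j=\operatorname{logit}F_j$. Let $G$ be a bounded positive function such that $G(t)e^{-t}$ is decreasing. Then*
$$\operatorname{Cov}(G(A),F_i(A))\le u_i\,\mathbb EG(A),\qquad i=1,2.$$

*Proof.* Since $F_i(A)=\int\mathbf 1_{\{A>t\}}dF_i(t)$, it suffices to show that $\operatorname{Cov}(G(A),\mathbf 1_{\{A>t\}})\le p(t)\mathbb EG(A)$ for each $t$. As $\mathbb P(B>t)=\mathbb P(A>t)+p(t)$, this is equivalent to
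$$\mathbb E[G(A);A>t]\,\mathbb P(B\le t)\le\mathbb E[G(A);A\le t]\,\mathbb P(B>t).\tag{3}$$
We have $G(s)\le G(t)e^{s-t}$ for $s>t$, and the opposite inequality for $s\le t$. So it is enough to prove (3) with $e^A$ in place of $G(A)$.

Replace each $W_j$, $j\ge3$, by $t+L_j(W_j)-L_j(t)$. Each point stays on the same side of $t$, and its distance to $t$ does not decrease. The events $\{A>t\}$ and $\{B>t\}$ are therefore unchanged, while $A$ increases on $\{A>t\}$ and decreases on $\{A\le t\}$. This can only increase the left side of (3) and decrease the right side. Since $L_j(W_j)$ is standard logistic, we may assume that
$$F_j(s)=\frac{\tau_je^s}{1+\tau_je^s},\qquad j\ge3,$$
for some $\tau_j>0$.

Let $e_l^{(j)}$ be the $l$th elementary symmetric polynomial in $\tau_3,\dots,\tau_N$ with $\tau_j$ omitted. The $l$th smallest of $W_3,\dots,W_N$ has density
$$g_l(s)=e^{ls}\Big(\prod_{j\ge3}\bar F_j(s)\Big)\sum_{j\ge3}\tau_je^{(j)}_{l-1}\bar F_j(s).$$
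Thus $\kappa(s):=e^{-s}g_{k+1}(s)/g_k(s)$ is the mean of the positive numbers $c_j=e^{(j)}_k/e^{(j)}_{k-1}$ under weights proportional to $\tau_je_{k-1}^{(j)}\bar F_j(s)$. Since $(\log\bar F_j)'=-F_j$, the derivative $\kappa'(s)$ is the covariance of $c_j$ and $-F_j(s)$ under these weights.

Both sequences decrease with $\tau_j$. For $c_j$ this is a standard use of Newton's inequalities, as in Yu (2012). Indeed, if $e_l$ denotes the elementary symmetric polynomial with two given variables omitted, then $(e_k+xe_{k-1})/(e_{k-1}+xe_{k-2})$ increases in $x$, because $e_{k-1}^2\ge e_ke_{k-2}$. Hence the covariance is nonnegative and $\kappa$ is increasing. Consequently
$$\kappa(t)\,\mathbb E[e^A;A>t]\le\mathbb P(B>t),\qquad \kappa(t)\,\mathbb E[e^A;A\le t]\ge\mathbb P(B\le t),$$
which gives (3). □

*Proof of Theorem 3.* Rescale so that $c=1$. By (1), $F_i(t)e^{-t}$ is decreasing and $\bar F_i(t)e^t$ is increasing. In particular $0<F_i<1$, and the lower bound in (1) says that $L_i'\ge1$. Proposition 2 with $G=F_1$ and with $G=F_2$ gives
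$$\operatorname{Cov}(F_1(A),F_2(A))\le\min(a_1u_2,a_2u_1).$$
Moreover $u_1,u_2>0$ and
$$a_1v_2+a_2v_1\ge\Big(\frac{v_1}{u_1}+\frac{v_2}{u_2}\Big)\min(a_1u_2,a_2u_1).$$
By (2), we are done if $v_1/u_1+v_2/u_2\ge1$.

Otherwise consider the complementary sample, which consists of the $N-n$ units with the smallest $-W_i$. It has the same covariances, and (1) is invariant under reflection. Passing to it leaves $u_i$ unchanged and replaces $v_i$ by $\int F_j\,p\,dF_i=u_i-v_i$. The sum of the two ratios is then greater than 1, and the first case applies. □

*Proof of Theorem 2(a).* Write $\rho=\rho(F)$ and rescale so that $1\le L'\le\rho$. Here $F_i(t)=F(t+\theta_i)$. Shift all parameters by the same amount so that the numbers $q_i=F_i(0)$ satisfy $\sum_{j\ge3}q_j=k$. Put
$$d_i=q_i(1-q_i),\qquad\delta=\sum_{j\ge3}d_j,\qquad Z(t)=\#\{j\ge3:W_j\le t\}.$$
Then $Z(0)$ has mean $k$ and variance $\delta$.

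The sample and the set $\{i:W_i\le0\}$ are nested, and their sizes differ by at most $1+|Z(0)-k|$. Hence $\sum_i|\pi_i-q_i|\le1+\sqrt\delta$, and so $d\le\delta+\sqrt\delta+2$. It therefore suffices to treat large $\delta$. Fix $\varepsilon>0$ with $\rho e^{9\varepsilon}<2$. All constants below depend only on $\rho$ and $\varepsilon$.

The functions $\log F_i$, $\log\bar F_i$ and $\log(F_i\bar F_i)$ are 2-Lipschitz. In particular
$$d_ie^{-2|s|}\le f_i(s)\le\rho d_ie^{2|s|}\quad\text{a.e.}\tag{4}$$
Let $\omega(s)=|s|-1+e^{-|s|}$. For $s>0$ we have $F_j(s)\ge q_je^s/(1-q_j+q_je^s)$, so
$$\mathbb P(Z(s)\le k)\le\mathbb Ee^{s(k-Z(s))}\le\prod_{j\ge3}\frac{e^{sq_j}}{1-q_j+q_je^s}\le e^{-\delta\omega(s)}.$$
The last step holds because $\log(1-q_j+q_je^s)$ has second derivative at least $d_je^{-s}$. Symmetrically, $\mathbb P(Z(-s)\ge k)\le e^{-\delta\omega(s)}$. Writing $H(s,t)=\operatorname{Cov}(\mathbf 1_{\{A>s\}},\mathbf 1_{\{A>t\}})$ and using the Cauchy–Schwarz inequality, we get
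$$p(t)\le e^{-\delta\omega(t)},\qquad0\le H(s,t)\le e^{-\delta(\omega(s)+\omega(t))/2}.\tag{5}$$

Now $\operatorname{Cov}(F_1(A),F_2(A))=\iint f_1(s)f_2(t)H(s,t)\,ds\,dt$. By (4) and (5), the region $|s|\ge\varepsilon$ contributes $O(d_1d_2e^{-c\delta})$ for some $c>0$. For $|s|<\varepsilon$ we have $f_1(s)\le\rho d_1e^{3\varepsilon}G'(s)$, where $G(s)=e^{\min(s,\varepsilon)}$. By Proposition 2, this region contributes at most
$$\rho d_1e^{3\varepsilon}\operatorname{Cov}(G(A),F_2(A))\le\rho e^{4\varepsilon}d_1u_2 .$$
The same argument applies with the two units interchanged, and we use the average of the two bounds.

For large $\delta$ we also have
$$a_1\ge q_1e^{-2\varepsilon}\,\mathbb P(A>-\varepsilon)\ge q_1e^{-3\varepsilon},\qquad v_2\ge(1-q_1)e^{-2\varepsilon}\big(u_2-O(d_2e^{-c\delta})\big),$$
and similarly for $a_2$ and $v_1$. Inserting these estimates in (2) gives
$$\operatorname{Cov}(X_1,X_2)\le-\Big(e^{-5\varepsilon}-\frac\rho2e^{4\varepsilon}\Big)(d_1u_2+d_2u_1)+O(d_1d_2e^{-c\delta}).\tag{6}$$
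The first bracket is positive by the choice of $\varepsilon$.

It remains to bound $u_i$ from below. If a sum of independent 0-1 variables has an integer mean, then the mean is a mode (Darroch, 1964). With Chebyshev's inequality this gives $p(0)=\mathbb P(Z(0)=k)\ge1/(7\sqrt\delta)$ for $\delta\ge1$. For $|t|\le1$, (4) gives
$$p(t)\ge p(0)-\mathbb E|Z(t)-Z(0)|\ge p(0)-2e^2\delta|t|.$$
Hence $u_i\ge c'd_i\delta^{-2}$ for some $c'>0$, and the right side of (6) is negative for large $\delta$. □

*Proof of Theorem 2(b).* Take $\theta_1=\theta_2=\theta$ and $\theta_j=0$ for $j\ge3$. Assume that all such samples with $d$ large enough are NC. We show that $\rho(F)\le2$.

Let $Q$ be the quantile function of $F$, and define increasing functions on $(0,1)$ by
$$\psi(x)=F(Q(x)+\theta),\qquad\chi=\psi-\psi^2/2.$$
Let $U_1<\dots<U_m$ be uniform order statistics, so that we may take $A=Q(U_k)$ and $B=Q(U_{k+1})$. The quantities in (2) are the same for the two units. As functions of $k$ they are
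$$a(k)=\mathbb E\psi(U_k),\qquad u(k)=a(k+1)-a(k),\qquad v(k)=\mathbb E\chi(U_{k+1})-\mathbb E\chi(U_k).$$

Fix continuity points $x<y$ of $\psi$, and let $\lfloor mx\rfloor\le k<\lfloor my\rfloor$. Units $3,\dots,N$ have inclusion probability $k/m+O(1/m)$, so $d\to\infty$ uniformly in $k$ as $m\to\infty$. For large $m$, (2) and $v(k)\le u(k)$ therefore give
$$\operatorname{Var}\psi(U_k)\le2a(k)v(k)+u(k)^2.$$
The ratio of the densities of $U_{k+1}$ and $U_k$ is $\ell(z)=(m-k)z/(k(1-z))$. Hence
$$u(k)=\operatorname{Cov}(\psi(U_k),\ell(U_k)),\qquad\operatorname{Var}\ell(U_k)=\frac m{k(m-k-1)}.$$
By the Cauchy–Schwarz inequality, $\gamma_ku(k)^2\le2a(k)v(k)$, where $\gamma_k=k(m-k-1)/m-1$. A second application, to the sum over our range of $k$, gives
$$\Big(\sum_ku(k)\Big)^2\le2a(\lfloor my\rfloor)\sum_kv(k)\sum_k\gamma_k^{-1}.$$
The first two sums telescope, and the third tends to $\operatorname{logit}y-\operatorname{logit}x$. Let $m\to\infty$ and use $\chi(y)-\chi(x)\le(1-\psi(x))(\psi(y)-\psi(x))$. This yields
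$$\psi(y)-\psi(x)\le2\psi(y)(1-\psi(x))(\operatorname{logit}y-\operatorname{logit}x).\tag{7}$$

Continuity points are dense, so (7) shows that $\psi$ has no jumps, and (7) then holds for all $x<y$. As a function of $\operatorname{logit}x$, the function $\psi$ is thus Lipschitz, with derivative at most $2\psi(1-\psi)$. Consequently, if $\psi$ takes one value in $(0,1)$, then it takes only such values, and
$$L(Q(y)+\theta)-L(Q(x)+\theta)\le2(\operatorname{logit}y-\operatorname{logit}x).\tag{8}$$

For small $|\theta|$ we have $0<\psi(1/2)<1$, and hence $0<F(Q(x)+\theta)<1$ for all $x$. Letting $x$ tend to 0 and to 1 shows that the interval $\{0<F<1\}$ has no finite endpoint. So $0<F<1$ on $\mathbb R$, and (8) holds for all $\theta$.

If $F$ were constant on an interval $[s,t]$ with $s<t$, then letting $x\uparrow F(s)$ and $y\downarrow F(s)$ in (8) would make it constant on every translate of $[s,t]$. This is impossible, so $Q=F^{-1}$.

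Now (8) says that the increments of $L$ over any two intervals of equal length differ by a factor of at most 2. Comparison with the $j$ equal parts of $[0,1]$ shows that each increment over an interval of length $1/j$ is within a factor 2 of $(L(1)-L(0))/j$. Hence $L$ is bi-Lipschitz. Finally, $L'(s)\le2L'(t)$ at any two points of differentiability, so $\rho(F)\le2$. □

## 4 Conditioning and large deviations

Throughout this section we assume that every order sample with shape $F$ is CNC. By Theorem 2(b) we may rescale so that
$$1\le L'\le2\quad\text{a.e.}$$
Then $\log F$ and $\log\bar F$ are strictly monotone and 2-Lipschitz.

Conditioning on many units changes the law of the selection threshold, and the following functions describe the change on an exponential scale. A *potential* is a finite sum
$$\Phi(t)=\sum_{g=1}^r\big(\alpha_g\log F(t+\theta_g)+\beta_g\log\bar F(t+\theta_g)\big),$$
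where $\alpha_g,\beta_g\ge0$, $\sum_g\alpha_g>0$ and $\sum_g\beta_g>0$. The $\theta_g$ need not be distinct. A potential tends to $-\infty$ at both ends of the line, so it attains its maximum.

We first turn CNC into an inequality for potentials. The starting point is the familiar link between conditional negative correlation and log-concavity for exchangeable variables; see Pemantle (2000).

**Proposition 3** *Let $\Phi$ be a potential with $\alpha_1,\beta_1,\alpha_2,\beta_2\ge2s>0$, and let $D(t)=L(t+\theta_1)-L(t+\theta_2)$. Then, for all $t$ and $t'$,*
$$s|D(t)-D(t')|\le2\max\Phi-\Phi(t)-\Phi(t')+2s^2\Big(\frac1{\alpha_2}+\frac1{\beta_2}\Big).\tag{9}$$

*Proof.* Let $M$ be large, and put $n_g=\lfloor M\alpha_g\rfloor$, $N_g=n_g+\lfloor M\beta_g\rfloor$ and $J=\lfloor Ms\rfloor$. Take a population of $r$ groups, where group $g$ has $N_g$ units with parameter $\theta_g$. The sample size is $n=\sum_gn_g$.

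For $|j|\le J$, consider a set with $n_1+j$ units from group 1, $n_2-j$ units from group 2, and $n_g$ units from each other group $g$. Let $P_j>0$ be the probability that the sample equals this set, and put
$$w_j=\binom{N_2}{n_2-j}P_j.$$
Fix two units in group 1, and let $|j|<J$. Condition on the indicators of all other units outside group 2, in such a way that $n_1+j-1$ of those in group 1 are chosen, and $n_g$ are chosen in each group $g\ge3$. The four outcomes for the two fixed units then have probabilities proportional to $w_{j-1},w_j,w_j,w_{j+1}$. By CNC, $w_{j-1}w_{j+1}\le w_j^2$. The sequence is thus log-concave, and
$$w_{-J}w_J\le w_0^2.\tag{10}$$

For an $n$-set $S$, write $\Pi_S(t)=\prod_{i\in S}F_i(t)\prod_{i\notin S}\bar F_i(t)$. Then
$$\sup_t\Pi_S(t)\le\mathbb P(\text{the sample is }S)=\sum_{i\in S}\int\frac{\Pi_S}{F_i}\,dF_i\le n\max_{i\in S}\sup_t\frac{\Pi_S(t)}{F_i(t)}.$$
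For the set defining $P_J$, the function $M^{-1}\log\Pi_S$ converges pointwise to the potential $\Phi+sD$. Since all the logarithms involved are negative, for each $\varepsilon>0$ and large $M$ we also have $M^{-1}\log(\Pi_S/F_i)\le(1-\varepsilon)(\Phi+sD)$ everywhere. Therefore $M^{-1}\log P_J\to\max(\Phi+sD)$. In the same way, $M^{-1}\log P_{-J}\to\max(\Phi-sD)$ and $M^{-1}\log P_0\to\max\Phi$.

Put $\eta(x)=(\alpha_2-x)\log(\alpha_2-x)+(\beta_2+x)\log(\beta_2+x)$. By (10) and Stirling's formula,
$$\max(\Phi+sD)+\max(\Phi-sD)-2\max\Phi\le\eta(s)+\eta(-s)-2\eta(0).$$
Since $\eta''\le2/\alpha_2+2/\beta_2$ on $[-s,s]$, the right side is at most $2s^2(1/\alpha_2+1/\beta_2)$. Evaluating $\Phi+sD$ and $\Phi-sD$ at $t$ and $t'$, in either order, gives (9). □

If $F$ is not logistic, then (9) prevents certain potentials from being nearly flat at their maximum.

**Proposition 4** *Suppose that $L$ is not affine. Then there are $y,c>0$ such that, for all $\lambda,\mu\in\mathbb R$ and $\gamma\ge0$, every maximizer $t^*$ of*
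$$\Phi(t)=\log F(t+\lambda)+\log\bar F(t+\lambda)+\gamma\log\bar F(t+\mu)\tag{11}$$
*satisfies $\Phi(t^*)-\Phi(t^*+y)\ge c$.*

*Proof.* Since $L$ is Lipschitz and not affine, there are points of differentiability $x_1,x_2$ with $\kappa:=|L'(x_1)-L'(x_2)|/3>0$. Let $b$ be the smallest of the four numbers $F(x_i)$, $\bar F(x_i)$. Choose $0<y\le\kappa b/2$ so small that $\Delta(x):=L(x+y)-L(x)$ satisfies $|\Delta(x_1)-\Delta(x_2)|\ge2\kappa y$.

Given $\Phi$ and $t^*$, pick $x\in\{x_1,x_2\}$ with $|\Delta(x)-\Delta(t^*+\lambda)|\ge\kappa y$. Put $\theta_1=x-t^*$, $\theta_2=\lambda$ and
$$\Psi(t)=F(x)\log F(t+\theta_1)+\bar F(x)\log\bar F(t+\theta_1).$$
In the variable $z=L(t+\theta_1)$, this equals $F(x)z-\log(1+e^z)$. That function is maximal at $z=L(x)$ and has second derivative at least $-1/4$. Hence $t^*$ maximizes $\Psi$, and $\Psi(t^*)-\Psi(t^*+y)\le\Delta(x)^2/8\le y^2/2$.

Let $s=\kappa y/16$, which is less than $1/2$. The potential $\Phi+(2s/b)\Psi$ is maximal at $t^*$, and it has $\alpha_1,\beta_1\ge2s$ and $\alpha_2=\beta_2=1$. Applying (9) at $t^*$ and $t^*+y$ gives
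$$s\kappa y\le\Phi(t^*)-\Phi(t^*+y)+sy^2/b+4s^2.$$
The claim follows with $c=\kappa^2y^2/64$. □

To reach a contradiction we will build nearly flat potentials from the two tails of $F$. This requires some regularity of the tails, which also follows from (9). Call $T>0$ a *period* if $L(x+T)-L(x)$ does not depend on $x$.

**Proposition 5** *If there is no period, then $\log F$ and $\log\bar F$ are concave.*

*Proof.* Let $\theta_1,\theta_2,\dots$ enumerate the rationals, and choose $b_g>0$ with $\sum_gb_g(1+|\theta_g|)<\infty$. The series
$$\Psi(t)=\sum_gb_g\big(\log F(t+\theta_g)+\log\bar F(t+\theta_g)\big)$$
has negative terms and converges locally uniformly. Fix $\theta\in\mathbb R$ and $\varepsilon>0$. For $\sigma\in\mathbb R$ let
$$\Phi_\sigma(t)=e^\sigma\log F(t)+e^{-\sigma}\log\bar F(t+\theta)+\varepsilon\Psi(t).$$
Truncating the series gives potentials that converge locally uniformly to $\Phi_\sigma$. They are bounded above by the sum of the first two terms, which tends to $-\infty$ at both ends, so their maxima converge as well. Hence (9) holds for $\Phi_\sigma$, with any two terms of the series as groups 1 and 2.

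Suppose that $t$ and $t'$ both maximize $\Phi_\sigma$. Dividing (9) by $s$ and letting $s\to0$ shows that $L(t+\theta_g)-L(t'+\theta_g)$ does not depend on $g$. Since $L$ is continuous and there is no period, $t=t'$.

So $\Phi_\sigma$ has a unique maximizer $t(\sigma)$. By uniqueness and compactness, it is continuous in $\sigma$. For fixed $K$ we have $\Phi_\sigma\le e^\sigma\log F(K)$ on $(-\infty,K]$, whereas $\Phi_\sigma(K+1)=e^\sigma\log F(K+1)+O(1)$ as $\sigma\to\infty$. Thus $t(\sigma)\to\infty$ as $\sigma\to\infty$. Similarly $t(\sigma)\to-\infty$ as $\sigma\to-\infty$.

Any given $x\in\mathbb R$ therefore maximizes $\Phi_\sigma$ for some $\sigma=\sigma(\varepsilon)$. Divide by $e^\sigma+e^{-\sigma}$ and let $\varepsilon\to0$ along a suitable subsequence. Then $x$ maximizes a convex combination of $\log F(t)$ and $\log\bar F(t+\theta)$. Neither coefficient vanishes, since both functions are strictly monotone. So $x$ maximizes $\log F(t)+\gamma\log\bar F(t+\theta)$ for some $\gamma>0$.

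Fix $y>0$ and put
$$P(x)=\log F(x+y)-\log F(x),\qquad R(x)=\log\bar F(x)-\log\bar F(x+y).$$
Both functions take values in $(0,2y]$. Write $x'=x+\theta$. Comparing the maximizer $x$ with $x\pm y$ gives $P(x)\le\gamma R(x')$ and $P(x-y)\ge\gamma R(x'-y)$. Since $x$ and $\theta$ were arbitrary,
$$\sup_x\frac{P(x)}{P(x-y)}\le\inf_{x'}\frac{R(x')}{R(x'-y)}.$$
The left side is at least 1, since otherwise $P(-jy)$ would grow geometrically in $j$. The right side is at most 1, since otherwise $R(jy)$ would. So both sides equal 1. As $y$ was arbitrary, $\log F$ and $\log\bar F$ are midpoint concave. Being continuous, they are concave. □

*Proof of Theorem 1.* By Proposition 1 and the implications recalled in Section 2, it only remains to show that statement 5 implies statement 1. Suppose that $L$ is not affine, and let $y$ and $c$ be as in Proposition 4.

First assume that there is a period $T$. In (11) take $\lambda=-jT$, $\mu=jT$ and $\gamma=1$. Since $L(t+jT)-L(t-jT)$ is constant in $t$, the potential equals a constant plus
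$$E_j(t)=2\log\bar F(t-jT)+\log F(t+jT).$$
Both terms are negative, and $E_j(0)\to0$ as $j\to\infty$. If $t_j$ is a maximizer, it follows that $E_j(t_j)\to0$. This forces $t_j-jT\to-\infty$ and $t_j+jT\to\infty$. But then $E_j(t_j+y)\to0$ too, contradicting Proposition 4.

Now assume that there is no period, so that $\log F$ and $\log\bar F$ are concave. Their derivatives $\bar FL'$ and $-FL'$ are then monotone. The first has a limit $c_-\in[1,2]$ at $-\infty$. The second tends to 0 at $-\infty$ and has a limit $-c_+\in[-2,-1]$ at $+\infty$.

Let $\lambda\to-\infty$ and $\mu\to\infty$ through points of differentiability, and choose $\gamma$ in (11) so that $\Phi'(0)=0$. Then $\gamma\to c_-/c_+>0$. Eventually $\Phi$ is therefore concave and maximal at 0. However,
$$\Phi(y)-\Phi(0)\to c_-y-\frac{c_-}{c_+}\,c_+y=0,$$
again contradicting Proposition 4. Hence $L$ is affine. □

## 5 Applications to sampling

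We now go through some particular shapes.

- **Laplace noise.** For $f(t)=e^{-|t|}/2$ we have $f=\min(F,\bar F)$ and $\rho=2$. The order sample is the set reported by the oneshot Laplace mechanism of Qiao *et al.* (2021). By Theorem 3 it is NC for all $N$, $n$ and $\theta$, and by Theorem 2(b) no shape with larger $\rho$ has this property. By Theorem 1, some of these samples are not CNC, and hence neither CNA nor Rayleigh.

- **Shapes between logistic and Laplace.** Let $I$ be any Lipschitz function on $[0,1]$ with $x(1-x)\le I(x)\le\min(x,1-x)$. The solution of $F'=I(F)$, $F(0)=1/2$, satisfies (1), so all its order samples are NC. For example, $I(x)=\sin(\pi x)/\pi$ gives the hyperbolic secant distribution.

- **Sequential Poisson sampling.** This method of Ohlsson (1998), which selects the same sets as the priority sampling of Duffield *et al.* (2007), has $F(t)=\min(e^t,1)$. Here $\rho=\infty$, so positive correlations occur in arbitrarily large samples.

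  The proof of Theorem 2(b) also locates them. With $\tau=e^\theta$ we have $\psi(x)=\min(\tau x,1)$, and (7) fails for $y$ close to $x$ whenever $(1+x)/2<\tau x<1$. Thus, if two units have size $\tau$ and all others have size 1, then in every large enough population the two are positively correlated for some sampling fraction close to $x$. Their target inclusion probability is then close to $\tau x$, which is below 1.

- **Successive sampling, Gaussian noise and Cauchy noise.** For $F(t)=1-\exp(-e^t)$ and for the normal distribution, $L'$ is unbounded. For the Cauchy distribution, $\inf L'=0$. In all three cases $\rho=\infty$. The phenomenon found by Alexander (1989) is thus common to all of them, and it persists for arbitrarily large $d$.

- **Burr shapes.** Let $\bar F(t)=(1+e^t)^{-\gamma}$ with $\gamma\ge1$; the case $\gamma=1$ is Pareto sampling. With $x=e^t/(1+e^t)$ we have $L'=\gamma x/(1-(1-x)^\gamma)$, which increases from 1 to $\gamma$. Hence $\rho=\gamma$. In this family CNC fails for some samples as soon as $\gamma>1$. All samples with large $d$ are NC when $\gamma<2$, and this fails when $\gamma>2$.

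*Remark.* The condition $d\ge d_0$ in Theorem 2(a) cannot be dropped. Take a Burr shape with $3/2<\gamma<2$, and let $N=5$, $n=3$, $\theta_3=\theta_4=\theta_5=0$ and $\theta_1=\theta_2=\theta\to\infty$. Then
$$\mathbb P(X_1=X_2=0)\ge\bar F(0)^2F(-\theta)^3\asymp e^{-3\theta},$$
while
$$\mathbb P(X_1=0)\le3\,\mathbb E[F(\xi_1-\theta)^2]=O(e^{-\gamma\theta}).$$
Since $2\gamma>3$, units 1 and 2 are positively correlated for large $\theta$.

*Remark.* Theorems 2 and 3 do not give a complete list of the shapes whose order samples are all NC. Condition (1) is sufficient, and $\rho\le2$ is necessary. We also leave open whether (1) implies NA. By Theorem 1, a proof for Laplace noise could not go through CNC or the strong Rayleigh property.
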